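# The Limiting Sum of Convex Subdifferentials

Claude

*Autonomous unpublished manuscript*

The limiting formulas for the subdifferential of a sum of lower semicontinuous convex functions on a Banach space impose a side condition on the duality pairing. We determine the limit set obtained when this condition is dropped. For the weak\* and bounded weak\* topologies, its graph is the union of the subdifferentials of certain convex functions generated by the family. This gives a necessary and sufficient condition for the limit set to be the subdifferential of the sum. For a single function, it describes the norm × weak\* closure of the subdifferential and characterizes the functions for which the graph is closed. We also characterize the closed convex domains on which every subdifferential is norm × weak\* closed; on a cone it suffices to test the normal cone. Finally, closedness of all subdifferentials characterizes finite dimension when the dual carries the bounded weak\* topology, and reflexivity when it carries the Mackey topology.

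*Keywords:* Subdifferential, convex function, fuzzy sum rule, closed graph, normal cone, maximal monotone operator

*2020 Mathematics Subject Classification:* 49J52, 52A41, 47H05, 46B10

## 1. Introduction

Our starting point is the study by Jules and Lassonde [9] of the qualification-free sum formulas of Attouch, Baillon and Théra [2], Thibault [13] and Penot [10]. These formulas express a subgradient of $f=f_1+\dots+f_k$ at $x$ as a limit of sums of subgradients $x^*_{i,\nu}\in\partial f_i(x_{i,\nu})$, where $x_{i,\nu}\to x$. They admit only nets satisfying a side condition such as

$$\limsup_\nu\sum_{i=1}^k\langle x^*_{i,\nu},x_{i,\nu}-x\rangle\le 0. \tag{1}$$

Some restriction is needed even for $k=1$. Fitzpatrick's example in [9, Section 2.1] shows that a subdifferential need not be norm × weak\* closed, and Borwein, Fitzpatrick and Girgensohn [3] found such an example in every infinite dimensional Banach space. A scale of sufficient side conditions is developed in [9]. Here we ask what the unrestricted limits are, and when they are all subgradients of $f$.

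Thus we study the *limiting sum*

$$S(x):=\tau^*\!-\!\limsup_{x_i\to x}\sum_{i=1}^k\partial f_i(x_i),$$

with no requirement on the pairings or on the function values, and the formula

$$\partial f(x)=S(x). \tag{2}$$

For $k=1$, the graph of $S$ is the norm × $\tau^*$ closure of $\partial f$.

When $\tau^*$ is the weak\* or the bounded weak\* topology, we prove without any qualification condition that

$$S(x)=\bigcup_{\psi\in\mathcal L}\partial\psi(x). \tag{3}$$

Here $\mathcal L$ is a set of lower semicontinuous convex functions, independent of $x$, obtained as limits of sums of small translates of the $f_i$. In particular, every point of the graph of $S$ lies on an entire subdifferential contained in that graph. Rockafellar's integration theorem then gives a necessary and sufficient condition for (2) to hold everywhere, and this condition involves no subgradients.

Next, we identify the geometric property of closed domains which guarantees (2) for all functions that are locally bounded on these domains. For $k=1$ no boundedness is needed, and the result extends to maximal monotone operators. It gives the exact range, among closed domains, of the closed graph theorem that Borwein and Yao [4] and Voisei [14] proved for domains with interior. For example, if the normal cone mapping of a closed convex cone $C$ is norm × weak\* closed, then so is every maximal monotone operator with domain $C$.

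Section 2 proves the two inclusions in (3). Section 3 treats the geometric condition on the domains. The theorems are collected in Section 4, first for a given family, then for given domains, and last for a given space.

**Notation.** $X$ is a real Banach space, $B$ its closed unit ball, and $B_r(x)=x+rB$. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$, $\partial_\varepsilon$ for the $\varepsilon$-subdifferential, $\delta_C$ for the indicator function of $C$, and $N_C=\partial\delta_C$. Operators are identified with their graphs. We always assume that $f_1,\dots,f_k\in\Gamma(X)$, where $k\ge1$, and that $f=\sum_i f_i$ is proper.

The topology $\tau^*$ on $X^*$ is defined by the seminorms

$$\|x^*\|_K=\sup_{u\in K}|\langle x^*,u\rangle|,\qquad K\in\mathcal K.$$

We consider four cases, in which $\mathcal K$ consists of the closed bounded absolutely convex sets that are:

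- finite dimensional, for the weak\* topology $w^*$;
- compact, for the bounded weak\* topology $bw^*$;
- weakly compact, for the Mackey topology;
- arbitrary, for the norm topology.

So $x^*\in S(x)$ means that for all $\varepsilon>0$ and $K\in\mathcal K$ there are $(x_i,x_i^*)\in\partial f_i$ with $\|x_i-x\|\le\varepsilon$ and $\|\sum_i x_i^*-x^*\|_K\le\varepsilon$.

We use two classical results about functions $g,h\in\Gamma(X)$.

- (Brøndsted–Rockafellar [5].) If $y^*\in\partial_{r^2}g(y)$ with $r>0$, there is $(x,x^*)\in\partial g$ with $\|x-y\|\le r$ and $\|x^*-y^*\|\le r$.
- (Rockafellar [11].) The operator $\partial g$ is maximal monotone, and $\partial g\subset\partial h$ implies that $g$ and $h$ differ by a constant.

## 2. Limit functions

In this section $\tau^*$ is $w^*$ or $bw^*$, so the members of $\mathcal K$ are compact.

### 2.1. Definition and first properties

For $(x_1,\dots,x_k)\in\prod_i\operatorname{dom}f_i$, the *increment function* is

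$$D(u)=\sum_{i=1}^k\big(f_i(x_i+u)-f_i(x_i)\big),\qquad u\in X. \tag{4}$$

Let $\mathcal U$ be an ultrafilter on a set of indices $\nu$. "Almost all" will refer to $\mathcal U$. Suppose that $x_{i,\nu}\in\operatorname{dom}f_i$ and that $\lim_{\mathcal U}x_{i,\nu}=x$ in norm for each $i$. Let $D_\nu$ be the corresponding increment functions. Consider the pairs $(p,\alpha)\in X\times\mathbb R$ with the following property: for every $\varepsilon>0$ there is $K\in\mathcal K$ such that, for almost all $\nu$,

$$\exists\,u\in K:\qquad \|x+u-p\|\le\varepsilon,\quad D_\nu(u)\le\alpha+\varepsilon. \tag{5}$$

The set of these pairs is closed and is stable under increasing $\alpha$. It is convex because each $D_\nu$ is convex and $\mathcal K$ is stable under sums. Hence it is the epigraph of a lower semicontinuous convex function $\psi:X\to[-\infty,\infty]$. Taking $u=0$ gives $\psi(x)\le0$.

We call $\psi$ a *limit function* of the family if it does not take the value $-\infty$. The set of all limit functions, for all choices of $x$, $\mathcal U$ and $(x_{i,\nu})$, is denoted by $\mathcal L$. Thus $\mathcal L\subset\Gamma(X)$.

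Two facts follow directly from the definition. First, the constant choice $x_{i,\nu}=x\in\operatorname{dom}f$ gives

$$f-f(x)\in\mathcal L. \tag{6}$$

Second, if points $u_\nu$ lie in a fixed $K\in\mathcal K$, then $u=\lim_{\mathcal U}u_\nu$ exists and

$$\psi(x+u)\le\lim_{\mathcal U}D_\nu(u_\nu). \tag{7}$$

**Example 2.1.** In $\mathbb R^3$ let $x=(1,0,1)$, $C_1=\{(a,b,t)\mid t\ge\sqrt{a^2+b^2}\}$, $C_2=\mathbb Rx$ and $f_i=\delta_{C_i}$. Then $f$ is the indicator of $\mathbb R_+x$, so $\partial f(x)=\{x\}^\perp$.

Take $x_{1,n}=(\cos\frac1n,\sin\frac1n,1)$ and $x_{2,n}=x$. Every $D_n$ is the indicator of $\mathbb R_+x$, so $\psi$ is the indicator of the shorter ray $x+\mathbb R_+x$. Its subdifferential at $x$ is the half-space $\{x^*\mid\langle x^*,x\rangle\le0\}$. This half-space equals $N_{C_1}(x_{1,n})+N_{C_2}(x)$ for every $n$, and (2) fails.

### 2.2. Subgradients of limit functions

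**Proposition 2.2.** *If $x^*\in S(x)$, then $x^*\in\partial\psi(x)$ for some $\psi\in\mathcal L$.*

**Proof.** Take nets $(x_{i,\nu},x^*_{i,\nu})\in\partial f_i$ with $x_{i,\nu}\to x$ and $\sum_i x^*_{i,\nu}\to x^*$ for $\tau^*$. Form $\psi$ along an ultrafilter containing the tails of the index set. We have $D_\nu(u)\ge\langle\sum_i x^*_{i,\nu},u\rangle$, and the right side converges to $\langle x^*,u\rangle$ uniformly on each $K\in\mathcal K$. If $\psi(p)\le\alpha$, then (5) gives

$$\alpha+\varepsilon\ge\langle x^*,p-x\rangle-\varepsilon\|x^*\|-\varepsilon\qquad\text{for all }\varepsilon>0.$$

Hence $\psi\ge\langle x^*,\cdot-x\rangle$. Since $\psi(x)\le0$, the conclusion follows. □

For the converse we use a standard form of Fenchel duality with a compact constraint, in the spirit of [7].

**Lemma 2.3.** *Let $K\in\mathcal K$, $\eta>0$, $p^*\in X^*$ and $y_i\in\operatorname{dom}f_i$ satisfy*

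$$\sum_i f_i(y_i+v)\ge\sum_i f_i(y_i)+\langle p^*,v\rangle-\eta,\qquad\forall v\in K. \tag{8}$$

*Then there are $y_i^*\in\partial_{2\eta}f_i(y_i)$ with $\|\sum_i y_i^*-p^*\|_K\le2\eta$.*

**Proof.** Since $K$ is compact and convex, the function

$$G(w_1,\dots,w_k)=\min_{v\in K}\Big(\sum_i f_i(y_i+v+w_i)-\langle p^*,v\rangle\Big)$$

belongs to $\Gamma(X^k)$. It is finite at $0$, and $G(0)\ge\sum_i f_i(y_i)-\eta$. Choose $(y_i^*)\in\partial_\eta G(0)$. For all $v\in K$ and $w_i\in X$,

$$\sum_i f_i(y_i+v+w_i)-\langle p^*,v\rangle\ge\sum_i f_i(y_i)+\sum_i\langle y_i^*,w_i\rangle-2\eta.$$

Taking $v=0$ and only one nonzero $w_i$ gives $y_i^*\in\partial_{2\eta}f_i(y_i)$. Taking all $w_i=-v$ gives the estimate on $K$. □

**Proposition 2.4.** *If $\psi\in\mathcal L$, then $\partial\psi(p)\subset S(p)$ for every $p\in X$.*

**Proof.** Let $\psi$ be generated by $x$, $\mathcal U$ and $(x_{i,\nu})$, and let $p^*\in\partial\psi(p)$. Fix $K\in\mathcal K$ and $\eta>0$, and choose $\theta>0$ with $\theta(1+\|p^*\|)<\eta$. By (5), there are $K_0\in\mathcal K$ and, for almost all $\nu$, points $u_\nu\in K_0$ with

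$$\|x+u_\nu-p\|\le\theta,\qquad D_\nu(u_\nu)\le\psi(p)+\theta.$$

We claim that, for almost all $\nu$,

$$D_\nu(u_\nu+v)\ge D_\nu(u_\nu)+\langle p^*,v\rangle-\eta,\qquad\forall v\in K. \tag{9}$$

Otherwise, for almost all $\nu$ some $v_\nu\in K$ violates (9). Let $u$ and $v$ be the limits of $u_\nu$ and $v_\nu$ along $\mathcal U$. By (7), applied in $K_0+K$,

$$\psi(x+u+v)\le\psi(p)+\theta+\langle p^*,v\rangle-\eta.$$

On the other hand, $p^*\in\partial\psi(p)$ gives

$$\psi(x+u+v)\ge\psi(p)+\langle p^*,v\rangle-\theta\|p^*\|.$$

These two inequalities contradict the choice of $\theta$, which proves the claim.

Choose one $\nu$ as above for which (9) holds and $\|x_{i,\nu}-x\|\le\theta$ for all $i$. The points $y_i=x_{i,\nu}+u_\nu$ lie in $\operatorname{dom}f_i\cap B_{2\eta}(p)$ and satisfy (8). Lemma 2.3 and the Brøndsted–Rockafellar theorem provide $(x_i,x_i^*)\in\partial f_i$ with

$$\|x_i-p\|\le2\eta+\sqrt{2\eta},\qquad\Big\|\sum_i x_i^*-p^*\Big\|_K\le2\eta+k\sqrt{2\eta}\,\sup_{v\in K}\|v\|.$$

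As $K$ and $\eta$ are arbitrary, $p^*\in S(p)$. □

**Remark 2.5.** The link between epi-limits of convex functions and limits of their subdifferentials goes back to Attouch [1]; see Zagrodny [15] for weak\* limits. In finite dimension, $\psi(x+\cdot)$ is an ordinary epi-limit of the $D_\nu$, and the two propositions can be derived from Attouch's theorem and the fuzzy sum rule. In infinite dimension the essential feature of (5) is that $K$ does not depend on $\nu$. For $k=1$, unrestricted corrections $u$ would simply undo the translation.

## 3. Conical families of sets

In this section $\tau^*$ is any of the four topologies. Let $C_1,\dots,C_k$ be closed convex sets, let $x\in\bigcap_i C_i$, and put $Q_i=(C_i-x)\cap B$.

We say that the family $(C_i)$ is *$\tau^*$-conical at $x$* if for every $\varepsilon>0$ there are $\delta>0$ and $K\in\mathcal K$ such that

$$\prod_{i=1}^k\big((C_i-x)\cap\delta B\big)\subset\operatorname{cl}\{(u+\varepsilon q_1,\dots,u+\varepsilon q_k)\mid u\in K,\ q_i\in Q_i\}. \tag{10}$$

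The closure is taken in norm, and it is superfluous when $K$ is weakly compact. In that case, for a single set, (10) reads $(C-x)\cap\delta B\subset K+\varepsilon Q$.

**Remark 3.1.** (a) Sets which coincide near $x$ with cones with vertex $x$ satisfy (10) with $K=\{0\}$. This covers polyhedral sets at every common point.

(b) A set with nonempty interior in its closed affine hull is $w^*$-conical at each of its points. Indeed, let $c$ be a relative interior point of $Q$ and write $y=-\varepsilon c+\varepsilon(c+y/\varepsilon)$.

(c) For the norm topology and $k=2$, the condition says that differences of sufficiently small elements of $C_1-x$ and $C_2-x$ lie in $\varepsilon\operatorname{cl}(Q_1-Q_2)$. By Baire's theorem, this holds under the Robinson–Rockafellar condition $\mathbb R_+(C_1-C_2)=X$.

### 3.1. Sufficiency

With a monotone operator $T\subset X\times X^*$ we associate, as in Simons [12], the lower semicontinuous convex function

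$$\chi_T(y)=\sup_{(a,a^*)\in T}\frac{\langle a^*,y-a\rangle}{1+\|a\|}.$$

By monotonicity, $\chi_T$ is finite on $\operatorname{dom}T$. If $T=\partial g$ with $g\in\Gamma(X)$, it is finite on $\operatorname{dom}g$, because $g$ has a continuous affine minorant.

We say that $T$ is *carried by* a closed convex set $C$ if $\operatorname{dom}T\subset C$ and $\chi_T$ is finite on a nonempty subset of $C$ which is open in $C$. This is the case if $\operatorname{dom}T=C$, and also if $T=\partial g$ with $\operatorname{dom}g=C$.

**Proposition 3.2.** *Suppose that $(C_i)$ is $\tau^*$-conical at $x$.*

(a) *If $\operatorname{dom}f_i=C_i$ and each $f_i$ is bounded above on a neighborhood of $x$ in $C_i$, then $S(x)\subset\partial f(x)$.*

(b) *If $k=1$ and $T$ is a maximal monotone operator carried by $C_1$, then every pair $(x,x^*)$ in the norm × $\tau^*$ closure of $T$ belongs to $T$.*

**Proof.** After translations in $X$ and $X^*$, which preserve the hypotheses, we may assume that $x=0$ and that the limit $x^*$ under consideration is $0$. Take nets $(x_{i,\nu},x^*_{i,\nu})$ in $\partial f_i$, or in $T$, with $x_{i,\nu}\to0$ and $\sum_i x^*_{i,\nu}\to0$ for $\tau^*$. Put

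$$\gamma_\nu=\sum_i\langle x^*_{i,\nu},x_{i,\nu}\rangle,\qquad m_\nu=\sum_i\sup_{q\in Q_i}\langle x^*_{i,\nu},q\rangle.$$

We first find constants $\rho,M>0$ such that, eventually,

$$\rho\,m_\nu\le\gamma_\nu+M. \tag{11}$$

In case (a), choose $\rho\in(0,1)$ so that each $f_i$ is bounded above on $\rho Q_i$. Then (11) follows from the lower semicontinuity of $f_i$ at $0$ and the inequality

$$\langle x^*_{i,\nu},\rho q-x_{i,\nu}\rangle\le f_i(\rho q)-f_i(x_{i,\nu}).$$

In case (b), Baire's theorem shows that $\chi_T$ is bounded above by some $M_0\ge0$ on a nonempty open subset of $C_1$. That subset contains $(1-\rho)c+\rho Q_1$ for some $c\in C_1$ and $\rho\in(0,1)$. When $\|x_{1,\nu}\|\le1$, we obtain

$$\rho\,m_\nu\le\gamma_\nu+2M_0-(1-\rho)\langle x^*_{1,\nu},c\rangle.$$

The last term tends to $0$, so (11) holds again.

Let $0<\varepsilon<\rho$, and take $K$ from (10). Eventually

$$\gamma_\nu\le\Big\|\sum_i x^*_{i,\nu}\Big\|_K+\varepsilon m_\nu\le\Big\|\sum_i x^*_{i,\nu}\Big\|_K+\frac\varepsilon\rho(\gamma_\nu+M).$$

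Thus $\limsup\gamma_\nu\le\varepsilon M/(\rho-\varepsilon)$. Letting $\varepsilon\to0$ shows that the side condition (1) holds automatically.

We conclude as in [9, Proposition 2.3]. In case (a), passing to the limit in

$$f(y)\ge\sum_i f_i(x_{i,\nu})+\Big\langle\sum_i x^*_{i,\nu},y\Big\rangle-\gamma_\nu$$

gives $f(y)\ge f(0)$ for all $y$. In case (b), passing to the limit in $\langle x^*_{1,\nu}-a^*,x_{1,\nu}-a\rangle\ge0$ gives $\langle a^*,a\rangle\ge0$ for all $(a,a^*)\in T$. By maximality, $(0,0)\in T$. □

### 3.2. Necessity

**Proposition 3.3.** *Suppose that $\bigcap_i C_i\ne\{x\}$ and that $(C_i)$ is not $\tau^*$-conical at $x$. Then there are $f_i\in\Gamma(X)$ with $\operatorname{dom}f_i=C_i$ such that $0\in S(x)\setminus\partial f(x)$. Each $f_i$ can be taken bounded on bounded subsets of $C_i$ and continuous at $x$ relative to $C_i$.*

**Proof.** Assume $x=0$, and fix $\varepsilon>0$ for which (10) always fails.

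(1) *Separation.* For each $\nu=(\delta,K)$, the separation theorem gives $x_{i,\nu}\in C_i\cap\delta B$ and $y^*_{i,\nu}\in X^*$ with

$$\Big\|\sum_i y^*_{i,\nu}\Big\|_K+\varepsilon\sum_i\sigma_{i,\nu}(1)\le1=\sum_i\langle y^*_{i,\nu},x_{i,\nu}\rangle, \tag{12}$$

where $\sigma_{i,\nu}(t)=\sup\{\langle y^*_{i,\nu},y\rangle\mid y\in C_i\cap tB\}$. Direct the indices by decreasing $\delta$ and increasing $K$, and let $\mathcal U$ be an ultrafilter containing the tails. Since $\mathcal K$ is stable under dilations, $\sum_i y^*_{i,\nu}\to0$ for $\tau^*$.

Each $\sigma_{i,\nu}$ is concave and nondecreasing, and $0\le\sigma_{i,\nu}(t)\le\max(1,t)/\varepsilon$. Hence $s_i=\lim_{\mathcal U}\sigma_{i,\nu}$ is concave, nondecreasing and continuous on $(0,\infty)$. By monotonicity, the convergence is uniform on compact subintervals. Put $a_i=\lim_{t\searrow0}s_i(t)\ge0$. By (12), $\sum_i a_i\ge1$, so we may assume $a_1>0$.

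(2) *The functions.* We use the continuous increasing functions

$$\omega_i(0)=0,\qquad\omega_i(t)=s_i(t)-a_i+L_it\quad(t>0).$$

For $i\ge2$ take $L_i=1+1/\varepsilon$. Pick a nonzero $v_0\in\bigcap_i Q_i$ and put $v=\lambda v_0$, with $\lambda\in(0,1]$ so small that

$$\lambda/\varepsilon\le a_1/4,\qquad\sum_{i\ge2}\omega_i(\|v\|)<a_1/2.$$

Then take $L_1=\max\{1+1/\varepsilon,\ a_1/(2\|v\|)\}$.

Let $h_i=\omega_i(\|\cdot\|)+\delta_{C_i}$, with the single exception $h_1(v)=-a_1/2$. Let $f_i$ be the closed convex hull of $h_i$. For $i\ge2$ we have $h_i\ge\delta_{C_i}$. We also have $h_1\ge\ell+\delta_{C_1}$, where $\ell\in X^*$ has norm $a_1/(2\|v\|)$ and $\langle\ell,v\rangle=-a_1/2$. Therefore $\operatorname{dom}f_i=C_i$ and

$$-L_i\|y\|\le f_i(y)\le\omega_i(\|y\|),\qquad y\in C_i.$$

This gives the boundedness and continuity assertions. Moreover $f(v)<0=f(0)$, so $0\notin\partial f(0)$.

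(3) *Localization.* Fix $0<r<\min(1,a_1/2)$. We show that, for almost all $\nu$ and all $i$,

$$\sup_{\|y\|\ge r}\big(\langle y^*_{i,\nu},y\rangle-h_i(y)\big)\le a_i-\frac r2<\sup_{y\in X}\big(\langle y^*_{i,\nu},y\rangle-h_i(y)\big). \tag{13}$$

For $t=r/(4L_i)$, the last supremum is at least $\sigma_{i,\nu}(t)-\omega_i(t)$, which tends to $a_i-r/4$. This proves the second inequality.

For the first, the exceptional point $y=v$, $i=1$, contributes at most $\lambda/\varepsilon+a_1/2\le3a_1/4\le a_1-r/2$. Any other point of norm $t$ contributes at most $\sigma_{i,\nu}(t)-\omega_i(t)$. For $t\ge1$ this is at most $t/\varepsilon-L_it\le-1$. For almost all $\nu$ we have $\sigma_{i,\nu}\le s_i+r/2$ on $[r,1]$, so the contribution there is at most $a_i+r/2-L_it\le a_i-r/2$.

The last supremum in (13) is the conjugate value $f_i^*(y^*_{i,\nu})$. By (13), it is finite and is approached in $rB$. Since $f_i\le h_i$, there is $y_i\in rB$ with $y^*_{i,\nu}\in\partial_{r^2}f_i(y_i)$. The Brøndsted–Rockafellar theorem gives $(x_i,x_i^*)\in\partial f_i$ with $\|x_i\|\le2r$ and $\|x_i^*-y^*_{i,\nu}\|\le r$. As $r$ is arbitrarily small and $\sum_i y^*_{i,\nu}\to0$, we get $0\in S(0)$. □

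## 4. Sum formulas and closed graphs

### 4.1. A given family of functions

The first theorem describes the limiting sum of an arbitrary family.

**Theorem 4.1.** *Let $f_1,\dots,f_k\in\Gamma(X)$ have a proper sum $f$, and let $\tau^*$ be $w^*$ or $bw^*$. Then, for every $x\in X$,*

$$\tau^*\!-\!\limsup_{x_i\to x}\sum_{i=1}^k\partial f_i(x_i)=\bigcup_{\psi\in\mathcal L}\partial\psi(x).$$

*In particular, for $k=1$ the norm × $\tau^*$ closure of $\partial f$ is $\bigcup_{\psi\in\mathcal L}\partial\psi$.*

**Proof.** Combine Propositions 2.2 and 2.4. □

The second theorem says exactly when the side condition can be omitted from the sum formula.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the following are equivalent:*

(i) *formula* (2) *holds at every $x\in X$;*

(ii) *every limit function differs from $f$ by a constant;*

(iii) *for all $x\in X$, $z\in\operatorname{dom}f$ and $\varepsilon>0$, there are $\delta>0$ and $K\in\mathcal K$ with the following property. Whenever $x_i\in\operatorname{dom}f_i\cap B_\delta(x)$ for all $i$, there is $u\in K$ for which the increment function* (4) *satisfies either*

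$$\|x+u-z\|\le\varepsilon\quad\text{and}\quad D(u)\le f(z)-f(x)+\varepsilon, \tag{14}$$

*or*

$$D(u)<-(1+\|u\|)/\varepsilon. \tag{15}$$

*For $k=1$, these conditions characterize the norm × $\tau^*$ closedness of $\partial f$.*

Here (14) is understood to be false when $f(x)=\infty$. If each $f_i$ is bounded above on bounded subsets of its domain, then (15) cannot occur for small $\varepsilon$ and $\delta$, and it may be deleted from the statement.

**Proof.** (i) ⇒ (ii). If $\psi\in\mathcal L$, Theorem 4.1 gives $\partial\psi\subset\partial f$. Rockafellar's theorem applies.

(ii) ⇒ (iii). Suppose that (iii) fails for $x,z,\varepsilon$. For each $\nu=(\delta,K)$, choose $x_{i,\nu}\in\operatorname{dom}f_i\cap B_\delta(x)$ such that no $u\in K$ satisfies (14) or (15). Direct the indices by decreasing $\delta$ and increasing $K$, and form $\psi$ along an ultrafilter containing the tails.

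Any fixed member of $\mathcal K$ is contained in $K$ for almost all $\nu$. The failure of (15) therefore gives $\psi(p)\ge-(1+\|p-x\|)/\varepsilon$ for all $p$. So $\psi\in\mathcal L$, and $\psi=f+c$ by (ii). Since $\psi(x)\le0$, the value $f(x)$ is finite and $\psi(z)\le f(z)-f(x)$. By (5), there is $K_0\in\mathcal K$ which, for almost all $\nu$, contains a point satisfying (14). This is a contradiction.

(iii) ⇒ (i). The inclusion $\partial f(x)\subset S(x)$ follows from (6) and Theorem 4.1. Conversely, let $x^*\in S(x)$, $z\in\operatorname{dom}f$ and $0<\varepsilon\le1/(1+\|x^*\|)$. Take $\delta$ and $K$ from (iii). Choose $(x_i,x_i^*)\in\partial f_i$ with $x_i\in B_\delta(x)$ and $\|\sum_i x_i^*-x^*\|_K\le\varepsilon$.

Then $D(u)\ge\langle x^*,u\rangle-\varepsilon$ on $K$, which excludes (15). Hence some $u\in K$ satisfies (14). It follows that $f(x)$ is finite and

$$f(z)-f(x)\ge\langle x^*,z-x\rangle-\varepsilon(2+\|x^*\|).$$

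Letting $\varepsilon\to0$ gives $x^*\in\partial f(x)$. □

For sets, the criterion says that points near one common point can be moved near any other by a common translation, taken from a fixed member of $\mathcal K$.

**Corollary 4.3.** *Let $C_1,\dots,C_k$ be closed convex sets with intersection $C\ne\emptyset$, and let $\tau^*$ be $w^*$ or $bw^*$. Then*

$$N_C(x)=\tau^*\!-\!\limsup_{x_i\to x}\sum_{i=1}^kN_{C_i}(x_i),\qquad\forall x\in X, \tag{16}$$

*if and only if, for all $x,z\in C$ and $\varepsilon>0$, there are $\delta>0$ and $K\in\mathcal K$ such that*

$$x_i\in C_i\cap B_\delta(x)\ \ \forall i\quad\Longrightarrow\quad\exists\,u\in K:\ \ x_i+u\in C_i\cap B_\varepsilon(z)\ \ \forall i.$$

*In particular, $N_C$ is norm × $w^*$ closed if and only if, for all $x,z\in C$ and $\varepsilon>0$, there are $\delta>0$ and a finite dimensional subspace $F$ with*

$$C\cap B_\delta(x)\subset\big(C\cap B_\varepsilon(z)\big)+F.$$

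**Proof.** Apply Theorem 4.2 to the indicator functions. Since $D$ takes only the values $0$ and $\infty$, (15) never holds. For $x\notin C$, condition (iii) is vacuous when $\delta$ is small. For $x\in C$ and $\delta\le\varepsilon$, it is the stated condition, up to replacing $\varepsilon$ by $2\varepsilon$. □

**Remark 4.4.** The sum formulas of [2, 9, 10, 13] all retain a side condition, as does the characterization of the strong formula by Correa, Hantoute and López [6, Theorem 5]. Theorem 4.1 identifies the limits which that condition discards.

The theorem does not extend to the norm topology. In $X=\ell^1\times\ell^1$, take the indicators of $\ell^1\times\{0\}$ and of $\{(y,(y_n/n)_n)\mid y\in\ell^1\}$. For the norm topology, the graph of $S$ is a nonempty subset of $\{0\}\times(c_0\times\ell^\infty)$, and it contains no maximal monotone operator.

### 4.2. Given domains

We now fix the domains and let the functions vary.

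**Theorem 4.5.** *Let $C_1,\dots,C_k$ be closed convex sets whose intersection contains $x$ and at least one other point. Let $\tau^*$ be any of the four topologies. The following are equivalent:*

(i) *$(C_i)$ is $\tau^*$-conical at $x$;*

(ii) *$S(x)\subset\partial f(x)$ for all $f_i\in\Gamma(X)$ such that $\operatorname{dom}f_i=C_i$ and $f_i$ is bounded above on a neighborhood of $x$ in $C_i$.*

*The inclusion in* (ii) *is an equality if $\tau^*$ is $w^*$ or $bw^*$, or if $X$ is reflexive.*

*If the $C_i$ are cones and $\tau^*$ is $w^*$ or $bw^*$, then* (i) *and* (ii) *hold at every common point if and only if* (16) *holds.*

**Proof.** The equivalence follows from Propositions 3.2(a) and 3.3. The reverse inclusion comes from (6) and Theorem 4.1 for $w^*$ and $bw^*$. When $X$ is reflexive, it holds even for the norm topology by [9, Corollary 4.4].

Now let the $C_i$ be cones. Condition (ii) at every common point clearly implies (16). Conversely, assume (16) and apply Corollary 4.3 with $z=0$. For $x_i\in C_i\cap B_\delta(x)$ we obtain $u\in K$ with $x_i+u=\varepsilon q_i$, where $q_i\in C_i\cap B$. Since $C_i+x\subset C_i$, we have $q_i\in Q_i$. Thus

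$$x_i-x=(-u-x)+\varepsilon q_i,$$

which is (10) with $K+[-x,x]$ in place of $K$. □

For a single function the boundedness assumption disappears.

**Theorem 4.6.** *Let $C$ be a nonempty closed convex set, and let $\tau^*$ be any of the four topologies. The following are equivalent:*

(i) *$C$ is $\tau^*$-conical at each of its points;*

(ii) *every maximal monotone operator carried by $C$ is norm × $\tau^*$ closed;*

(iii) *$\partial g$ is norm × $\tau^*$ closed for every $g\in\Gamma(X)$ with $\operatorname{dom}g=C$.*

*If $C$ is a cone and $\tau^*$ is $w^*$ or $bw^*$, they are also equivalent to:*

(iv) *$N_C$ is norm × $\tau^*$ closed.*

**Proof.** All the assertions hold for a singleton, so assume that $C$ has more than one point. Proposition 3.2(b) gives (i) ⇒ (ii). Since $\partial g$ is maximal monotone and carried by $C$, (ii) implies (iii). Proposition 3.3 gives (iii) ⇒ (i). The statement about cones is part of Theorem 4.5. □

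For two large classes of domains, interiority turns out to be necessary.

**Corollary 4.7.** *Let $C$ be a nonempty closed convex set and let $\tau^*=w^*$.*

(a) *If $C$ is compact, conditions* (i)–(iii) *of Theorem 4.6 hold if and only if $C$ is finite dimensional.*

(b) *Suppose that $V=\mathbb R_+(C-x)$ is a linear subspace for some $x\in C$, as happens when $C$ is symmetric. Then these conditions hold if and only if $V$ is closed.*

**Proof.** In both cases, the stated property implies that $C$ has interior in its closed affine hull; in (b) this uses Baire's theorem. Remark 3.1(b) then applies. For the converses, assume (i).

(a) A finite covering of $C$ gives $C\subset F+\frac12C$ for some finite dimensional subspace $F$. By iteration, $C\subset F+2^{-n}C$ for all $n$. Hence $C\subset F$.

(b) Assume $x=0$, put $Q=C\cap B$, and let $|\cdot|$ be the gauge of the closed set $Q\cap(-Q)$. This is a norm on $V$. The closed sets $Q\cap(-nQ)$ cover $Q$. By Baire's theorem, one of them contains $(1-\rho)q+\rho Q$ for some $q\in Q$ and $\rho\in(0,1)$. Hence $|\cdot|$ is bounded on $Q$, say by $c>0$.

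If $V$ is not closed, then $Q\cap(-Q)$ contains no set $V\cap\eta B$ with $\eta>0$. So there are $y_n\in Q$ with $|y_n|=1$ and $\|y_n\|\to0$. By (10), for large $n$ we can write $y_n=u_n+q_n/(8c)$, where $q_n\in Q$ and the $u_n$ lie in a bounded subset of a finite dimensional subspace of $V$. Along a subsequence $|u_n-u_m|\le1/4$, and so $|y_n-y_m|\le1/2$. Letting $m\to\infty$ and using the closedness of $Q\cap(-Q)$ gives $|y_n|\le1/2$, a contradiction. □

**Remark 4.8.** Theorem 4.6 and Remark 3.1(b) contain the theorem of [4, 14] that a maximal monotone operator $T$ with $\operatorname{int}\operatorname{dom}T\ne\emptyset$ is norm × $w^*$ closed. It suffices to take for $C$ the closed convex hull of $\operatorname{dom}T$.

They also apply without interior. Let $C$ be the positive cone of $c_0$ or of $\ell^p$, $1\le p<\infty$. The graph of $N_C$ is defined by closed conditions on single coordinates, so (iv) holds. Hence every maximal monotone operator with domain $C$ is norm × $w^*$ closed.

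The Hilbert cube has a closed normal cone mapping for the same reason, but it fails (iii) by Corollary 4.7. Thus the equivalence with (iv) does not extend from cones to all convex sets.

**Example 4.9.** The positive cone of $L^p(0,1)$, $1\le p<\infty$, behaves differently. More generally, let $g(y)=\int_0^1\varphi(y)$ on this space, where $\varphi\in\Gamma(\mathbb R)$ and $\operatorname{dom}\varphi$ has nonempty interior. For both $w^*$ and $bw^*$, *$\partial g$ is closed if and only if $\varphi(t)\le c(1+|t|^{p+1})$ on $\mathbb R$ for some $c$.*

Recall that $\xi\in\partial g(y)$ means that $\xi$ belongs to the dual space and $\xi\in\partial\varphi(y)$ almost everywhere. The growth condition is equivalent to a bound $|s|\le c'(1+|t|^p)$ for all $(t,s)\in\partial\varphi$.

Under this bound, $y\mapsto\int(\varphi(y+v)-\varphi(y))$ is continuous on $L^p$ for each bounded $v$. Every pair $(y,\xi)$ in the closure of $\partial g$ therefore satisfies $\int\xi v\le\int(\varphi(y+v)-\varphi(y))$ for all bounded $v$. This gives $\xi\in\partial\varphi(y)$ almost everywhere.

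If the bound fails, we may assume by symmetry that $s_n/(1+|t_n|^p)\to\infty$ for some $(t_n,s_n)\in\partial\varphi$. Choose $t_0\in\operatorname{int}\operatorname{dom}\varphi$, $s_0\in\partial\varphi(t_0)$, and $\lambda>0$ with $s_0+\lambda\notin\partial\varphi(t_0)$. Divide $(0,1)$ into $j$ equal intervals. For large $n$, let $(y_{n,j},\xi_{n,j})\in\partial g$ equal $(t_n,s_n)$ on the initial fraction $\lambda/(s_n-s_0)$ of each interval, and $(t_0,s_0)$ elsewhere.

Then $y_{n,j}\to t_0$ in norm as $n\to\infty$, uniformly in $j$. For fixed $n$, the bounded sequence $(\xi_{n,j})_j$ tends to $s_0+\lambda$ for $w^*$, and hence for $bw^*$. So $\partial g$ is not closed.

### 4.3. A given space

The last theorem determines the spaces in which strengthening $w^*$ to $bw^*$, or to the Mackey topology, makes every subdifferential closed.

**Theorem 4.10.** *Let $X$ be a Banach space.*

(a) *$\partial g$ is norm × $bw^*$ closed for every $g\in\Gamma(X)$ if and only if $X$ is finite dimensional.*

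(b) *$\partial g$ is norm × Mackey closed for every $g\in\Gamma(X)$ if and only if $X$ is reflexive.*

**Proof.** In the stated spaces, the topology concerned is the norm topology, for which subdifferentials are closed. For the converses, by Theorem 4.6, it suffices to find a closed convex set $C$ with $0\in C\subset B$ such that

$$C\cap\delta B\not\subset K+\tfrac14C\qquad\text{for all }\delta>0,\ K\in\mathcal K. \tag{17}$$

(a) Let $X$ be infinite dimensional. Take a normalized basic sequence $(e_j)$ with bounded biorthogonal functionals $e_j^*\in X^*$. Partition $\mathbb N$ into infinite sets $A_n$, and let $C$ be the closed absolutely convex hull of $\{e_j/n\mid n\ge1,\ j\in A_n\}$. For $j\in A_n$ we have $|ne_j^*|\le1$ on $C$.

Suppose that (17) fails for $\delta$ and $K$, and fix $n\ge1/\delta$. For $j\in A_n$, write $e_j/n=u_j+q_j/4$ with $u_j\in K$ and $q_j\in C$. Then $\langle ne_j^*,u_j-u_l\rangle\ge1/2$ for distinct $j,l\in A_n$. So $K$ contains an infinite separated set, contrary to its compactness.

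(b) Let $X$ be nonreflexive. If $X$ contains an isomorphic copy of $\ell^1$, use the construction in (a) with a basis equivalent to that of $\ell^1$. The $u_j$ lie in the closed span of $(e_j)$. By Schur's theorem, weakly compact subsets of this span are compact, and we obtain the same contradiction.

Assume now that $X$ contains no copy of $\ell^1$. By James' characterization of reflexivity [8], there are $b_j\in B$ and a bounded sequence $(\phi_n)$ in $X^*$ with

$$\langle\phi_n,b_j\rangle=1\quad(n\le j),\qquad\langle\phi_n,b_j\rangle=0\quad(n>j).$$

Every $w^*$-cluster point of $(\phi_n)$ vanishes on all the $b_j$. Subtracting one of them, we may assume that $0$ is a $w^*$-cluster point. Let $C$ be the closed absolutely convex hull of the $b_j$, and fix $\delta>0$ and $K\in\mathcal K$.

Convex subsets of $X^*$ have the same $w^*$ and Mackey closures. We can therefore choose integers $0=j_0<j_1<\cdots$ and

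$$\beta_l\in\operatorname{conv}\{\phi_n\mid j_{l-1}<n\le j_l\}\quad\text{with}\quad\|\beta_l\|_K\le2^{-l-3}.$$

For each $j$, the sequence $(\langle\beta_l,b_j\rangle)_l$ is nonincreasing with values in $[0,1]$. Moreover $\langle\beta_l-\beta_{l+1},b_{j_m}\rangle$ equals $1$ if $l=m$, and $0$ otherwise.

Since $(b_{j_l})$ is not equivalent to the basis of $\ell^1$, there is a finite sum $y=\sum_l a_lb_{j_l}$ with $\sum_l|a_l|=1$ and $\|y\|\le\delta$. Put

$$y^*=\sum_l\operatorname{sign}(a_l)(\beta_l-\beta_{l+1}).$$

Then $\langle y^*,y\rangle=1$, $|y^*|\le1$ on $C$, and $\|y^*\|_K\le1/4$. Thus $y\in C\cap\delta B$ but $y\notin K+\frac14C$, which proves (17). □

**Remark 4.11.** Borwein, Fitzpatrick and Girgensohn [3] prove the analogue of (a) for $w^*$, and give a counterexample for $bw^*$ in separable Hilbert space. By (b), a nonreflexive space admits no locally convex topology on $X^*$, compatible with the duality with $X$, for which all subdifferentials are closed. In such a space the side conditions of [9] cannot be replaced by any choice of compatible topology.
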